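# Coxian approximation of the arrivals in a PH/M/$c$ queue with impatient customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swensen (2022) extended a formula for the remaining loads in a GI/M/$c$ queue with impatient customers from Coxian to phase type inter-arrival times. This note determines, up to absolute constants, the largest number of phases the extension can save. Firstly, every phase type distribution of order $m$, whatever its rates, is within total variation distance $\varepsilon$ of a Coxian distribution of order $O(m^2\log(1/\varepsilon))$. For each $m\ge3$ an explicit distribution requires this order, for all $\varepsilon$ below an absolute constant. Secondly, the same order governs the stationary loads as $\varepsilon\to0$, when the error is measured uniformly in the impatience time. Here the upper bound holds for traffic intensity $\rho<1$ and the lower bound for $1/2\le\rho<1$, with any number of servers.

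## 1 Introduction

In the GI/M/$c$+D queue, customers arrive according to a renewal process and are served in order of arrival by $c$ exponential servers of rate $\mu$. A customer who would have to wait longer than $\tau$ is lost. Swensen (1986) found the stationary distribution of the remaining loads of the servers for Coxian inter-arrival times. Swensen (2022) showed that, under a condition on eigenvalues, the formula also holds for phase type inter-arrival times. In both cases it has one exponential term for each phase. Choi, Kim and Zhu (2004) and Kawanishi and Takine (2015) give related matrix-exponential formulas for the virtual waiting time.

The Coxian distributions are dense, so a phase type input can always be approximated by a Coxian one. The gain from the extension is therefore measured by the number of phases such an approximation needs. We construct an input with $m$ phases which needs of order $m^2\log(1/\varepsilon)$ Coxian phases for accuracy $\varepsilon$, and we prove that no input with $m$ phases needs more. The second statement is the harder one, because the rates may be spread over arbitrarily distant time scales.

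Cumani (1982) proved that an acyclic phase type distribution has a Coxian representation of the same order. O'Cinneide (1991) proved that a phase type distribution is Coxian of some order exactly when its Laplace transform has only real poles. For other poles, He and Zhang (2007) give an algorithm for Coxian approximation. Uniformization gives an approximation whose order is $\log(1/\varepsilon)$ times a factor depending on the rates, and this factor is unbounded for fixed $m$.

The closest result we know is Proposition 3.5 in Peralta (2026). It says that a fixed distribution with nonreal poles needs of order $\log(1/\varepsilon)$ stages in an exact representation by a Coxian chain with feedback probability below $\varepsilon$. The constants depend on the distribution. Our upper bound depends only on $m$ and $\varepsilon$. Our lower bound uses the same elementary estimate of Coxian transforms as Peralta, but applies to all Coxian approximations and carries over to the queue.

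A phase type distribution of order $m$ with representation $(\boldsymbol\gamma,T)$ is the distribution of the absorption time of a Markov chain with $m$ transient states, initial probability vector $\boldsymbol\gamma$ and subgenerator $T$. We write $\mathbf e=(1,\dots,1)'$ and $\mathbf T=-T\mathbf e$. A Coxian distribution of order $n$ is a mixture of the distributions of the $n$ partial sums of $n$ independent exponential variables. A representation is acyclic if no state can be revisited.

Section 2 states the results. Section 3 proves the lower bound for the inter-arrival distribution, and section 4 transfers both bounds to the remaining loads. The approximation is constructed in Appendix A from three lemmas, which are proved in Appendix B.

Throughout, $C$ and $\kappa$ are positive absolute constants which may change from line to line. Constants with subscripts are absolute and fixed.

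## 2 The number of Coxian phases

Let $d(A,B)=\sup_E|A(E)-B(E)|$, and let $N(A,\varepsilon)$ be the smallest order of a Coxian distribution $B$ with $d(A,B)\le\varepsilon$.

The extremal example is a feedback Erlang distribution, in the terminology of Mocanu and Commault (1999). The chain starts in phase 1 and passes through the phases $1,\dots,m$, each with rate $m^2$. After phase $m$ it is absorbed with probability $1/m$, and otherwise it returns to phase 1. The resulting distribution $A_m$ has mean 1 and Laplace transform

$$a(s)=1/\psi(s),\qquad \psi(s)=1+m\big[(1+s/m^2)^m-1\big].\tag{1}$$

**Theorem 1.** *There are absolute constants $C,\kappa,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

*i) Every phase type distribution $A$ of order $m$ satisfies $N(A,\varepsilon)\le Cm^2\log(1/\varepsilon)$.*

*ii) For every $m\ge3$, $N(A_m,\varepsilon)\ge\kappa m^2\log(1/\varepsilon)$.*

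Now fix $c$ and $\mu$. Let $\Pi_A^\tau$ be the time-stationary distribution of the ordered vector of remaining loads when the inter-arrival distribution is $A$. The traffic intensity is $\rho=\lambda_A/(c\mu)$, where $1/\lambda_A$ is the mean of $A$. Let $N^*(A,\varepsilon)$ be the smallest order of a Coxian distribution $B$ with

$$\sup_{0<\tau<\infty}d(\Pi_A^\tau,\Pi_B^\tau)\le\varepsilon.\tag{2}$$

Thus one fitted arrival process must serve for every impatience time.

**Theorem 2.** *There are absolute constants $C,\kappa>0$ such that the following holds for every number of servers $c$.*

*i) If $A$ is of phase type with order $m$ and $\rho<1$, then*

$$\limsup_{\varepsilon\to0}\frac{N^*(A,\varepsilon)}{\log(1/\varepsilon)}\le Cm^2.$$

*ii) If $A=A_m$, $m\ge3$ and $1/2\le\rho<1$, then*

$$\liminf_{\varepsilon\to0}\frac{N^*(A_m,\varepsilon)}{\log(1/\varepsilon)}\ge\kappa m^2.$$

*Remark 1.* For all but finitely many values of $c\mu$, the distribution $A_m$ satisfies Assumption 1 in Swensen (2022), so that $m$ exponential terms describe the loads exactly. Indeed, $T+\mathbf T\boldsymbol\gamma$ generates a cycle, so it is irreducible with distinct eigenvalues. The characteristic polynomial of $T$ is proportional to $\psi$, whose roots are simple and nonzero. That of $T+c\mu\,\mathbf e\boldsymbol\gamma$ is proportional to $\psi(s)-c\mu(\psi(s)-1)/s$. The latter has no root in common with $\psi$, and its discriminant is a polynomial in $c\mu$ which does not vanish at 0.

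*Remark 2.* The constants have not been optimized. Theorem 2 is asymptotic in $\varepsilon$, and we claim no lower bound for a single fixed $\tau$. The proof of part ii) uses (2) for only three impatience times, two of them fixed and the third equal to $\frac15\log(1/\varepsilon)$.

The proof of Theorem 1 i) has three steps. In the first we show that, for each integer $j$, running the chain for a time of order $2^j\omega_j$ adds, with fixed probability, an independent noise term of size $2^j$ to the elapsed time. A single factor $\omega_j\ge1$ can be of order $m$. The crucial point, Lemma 1, is that also $\sum_j(\omega_j-1)=O(m)$.

In the second step, Lemma 2, the noise is used to replace the distribution on one time scale by a positive mixture of Erlang distributions. This costs about $\omega_j^2\log(1/\varepsilon)$ phases.

Finally, Lemma 3 shows that all but $O(m\log(2m))$ of the dyadic time scales can be skipped.

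## 3 A lower bound for the Coxian order

The transform of $A_m$ has a pole at bounded distance from the imaginary axis and at height of order $m$. Near such a point a Coxian transform can be large only if the order is much greater than $m^2$.

**Proposition 1.** *Let $m\ge3$, let $a$ be given by (1), and let $\tilde a$ be the transform of a Coxian distribution of order $n$. If $|a(s)-\tilde a(s)|\le\delta$ on the line $\operatorname{Re}s=5$, then*

$$n\ge\kappa m^2\big(\log(1/\delta)-C\big).$$

*Proof.* One root of $\psi$ is

$$s_1=m^2\big[(1-1/m)^{1/m}e^{2\pi\mathrm i/m}-1\big]=-x+\mathrm iy.$$

Since $(1-1/m)^{1/m}\ge1-3/(2m^2)$, we have $0<x\le3/2+2\pi^2<22$ and $y\ge2m$. Consider the rectangle

$$-23\le\operatorname{Re}s\le5,\qquad|\operatorname{Im}s-y|\le1.$$

In it $|s-s_1|\le28$ and $|\psi'(s)|\le(1+28/m^2)^{m-1}\le C$. Hence $|\psi|\le C$.

For every rate $\lambda>0$, the distance from $-\lambda$ to the line through $0$ and $s$ is $\lambda|\operatorname{Im}s|/|s|$. Therefore $|\lambda/(\lambda+s)|\le|s|/|\operatorname{Im}s|$. The function $\tilde a$ is a convex combination of products of at most $n$ such factors, and $\operatorname{Im}s\ge m$ in the rectangle. Thus, in the rectangle,

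$$|\tilde a(s)|\le(1+23^2/m^2)^{n/2}\le e^{265n/m^2}.$$

The function $1-\psi\tilde a=\psi(a-\tilde a)$ is analytic in the rectangle and equals 1 at $s_1$. Its modulus is at most $Ce^{265n/m^2}$ throughout, and at most $C\delta$ on the right side. The harmonic measure of that side, seen from $s_1$, is at least an absolute constant $\alpha>0$. This is because the rectangle has a fixed shape and $s_1$ stays in a fixed compact part of its interior.

We may assume $C\delta\le1$, since otherwise there is nothing to prove. The maximum principle for $\log|1-\psi\tilde a|$ then gives

$$0\le\alpha\log(C\delta)+\log C+265n/m^2.\qquad\blacksquare$$

If $d(A_m,B)\le\varepsilon$, the proposition applies with $\delta=2\varepsilon$. This proves Theorem 1 ii).

## 4 Approximation of the remaining loads

In this section the constants implied by $O(\cdot)$ may depend on $A$, $c$ and $\mu$, but not on $B$, $\tau$ or the accuracy.

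Suppose $\rho<1$, and start with an arrival to an empty system. In the queue with $\tau=\infty$, let $\nu$ be the number of inter-arrival times until an arrival again finds the system empty, and let $Z$ be their sum. The recursion of Kiefer and Wolfowitz (1955) for the ordered loads is monotone. Hence, for the same input, the ordered load vector $\mathbf V^\tau(t)$ is at most $\mathbf V^\infty(t)$. So $Z$ is a regeneration time for every $\tau$, and

$$\Pi_A^\tau(E)=\frac1{\mathbb EZ}\,\mathbb E\int_0^Z1\{\mathbf V^\tau(t)\in E\}\,dt.\tag{3}$$

*Proof of Theorem 2 i).* Put $\delta=\varepsilon^3$. By Theorem 1 i) there is a Coxian $B_0$ of order at most $Cm^2\log(1/\varepsilon)$ with $d(A,B_0)\le\delta$.

We first control the tail of $B_0$. Choose $H=O(\log(1/\delta))$ with $A(H/2,\infty)\le\delta$. The second moment of a sum of independent exponential variables is at most twice its squared mean. By the Paley–Zygmund inequality, the sum exceeds half its mean with probability at least $1/8$. The components of $B_0$ with mean above $H$ therefore have total weight at most $16\delta$. Delete them and normalize. The result is a Coxian $B$ of no larger order, with $d(A,B)\le17\delta$ and second moment at most $2H^2$.

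Next we control the cycles under $B$. Let $X$ have distribution $A$, and fix $x_0$ so large that the distribution $A'$ of $X1\{X\le x_0\}$ still gives traffic intensity below 1. For small $\delta$, both $A$ and $B$ stochastically dominate $A'$. Under $A'$ and $\tau=\infty$, the queue length at arrivals is an irreducible Markov chain. Its upward steps are at most one and its drift at large levels is negative, so its return time to zero has an exponential moment. Since $\nu$ is nonincreasing in the inter-arrival times, $\mathbb E\nu^2=O(1)$ under both $A$ and $B$. Wald's identities give $\mathbb EZ^2=O(H^2)$ under both.

Use the same service times in the two queues, and couple each pair of inter-arrival times maximally. The two cycles coincide outside an event of probability at most $17\delta\,\mathbb E\nu=O(\delta)$. By the Cauchy–Schwarz inequality, the numerators in (3) differ by $O(H\sqrt\delta)$, uniformly in $E$ and $\tau$, and so do the denominators. Hence (2) holds for small $\varepsilon$. $\blacksquare$

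*Proof of Theorem 2 ii).* We recover the inter-arrival transform from the virtual waiting time $V$, the smallest load. Put $\theta=c\mu$, so that $1<\theta\le2$. For any phase type input with transform $a$, let

$$b(s)=\frac{1-a(s)}s,\qquad\hat{\mathbf v}=\frac{\boldsymbol\gamma(\theta I-T)^{-1}}{b(\theta)},\qquad\beta=\hat{\mathbf v}\mathbf T=\frac{a(\theta)}{b(\theta)}.$$

By Kawanishi and Takine (2015), the joint density of $V$ and the phase is, for some $p>0$,

$$\mathbf f(v)=\begin{cases}p\,\hat{\mathbf v}\,e^{(T+\theta\mathbf e\boldsymbol\gamma)(\tau-v)},&0<v<\tau,\\ p\,\hat{\mathbf v}\,e^{-\theta(v-\tau)},&v\ge\tau.\end{cases}\tag{4}$$

No condition on eigenvalues is needed here. Indeed, the jumps of $V$ are exponential with rate $\theta$. By level crossing they land at $v$ with intensity $\theta\,\mathbf f(v)\mathbf e$ and with phase distribution $\boldsymbol\gamma$. Hence $-\mathbf f'=\mathbf f(T+\theta\mathbf e\boldsymbol\gamma)$ below $\tau$. Above $\tau$, $\mathbf f\mathbf e$ is proportional to $e^{-\theta v}$, and the phase has distribution $\theta\boldsymbol\gamma(\theta I-T-\mathbf T\boldsymbol\gamma)^{-1}=\hat{\mathbf v}$.

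Let $\varphi(x)=\hat{\mathbf v}e^{(T+\theta\mathbf e\boldsymbol\gamma)x}\mathbf e$, so that $0\le\varphi(x)\le e^{\theta x}$. From $\hat{\mathbf v}(\theta I-T-\theta\mathbf e\boldsymbol\gamma)=\beta\boldsymbol\gamma$ it follows that

$$1+(\theta-s)\int_0^\infty e^{-sx}\varphi(x)\,dx=\frac{\beta\,b(s)}{1-\theta b(s)},\qquad\operatorname{Re}s=5.\tag{5}$$

Now let $A=A_m$, let $B$ satisfy (2), and mark the quantities belonging to $B$ with a tilde. Every arrival is either served or lost, so

$$\lambda_A=\mu\,\mathbb E(\text{number of busy servers})+\beta\,\mathbb P(V>\tau),\tag{6}$$

and likewise for $B$. Under $A$, the probability $\mathbb P(V>\tau)$ is positive. It tends to zero as $\tau\to\infty$, by comparison with the queue with $\tau=\infty$. Fix two values of $\tau$ for which it differs, and subtract the two equations (6). This expresses $\beta$ through the two load distributions, and (2) gives

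$$\tilde\beta=\beta+O(\varepsilon).\tag{7}$$

Next take $\tau=\frac15\log(1/\varepsilon)$. By (3), $\mathbb P(V>0)$ is bounded away from zero uniformly in $\tau$, since the first $c$ customers of a cycle may be in service together. By (4), $\mathbb P(V>0)\le pe^{\theta\tau}/\theta$. Thus $1/p=O(\varepsilon^{-2/5})$. Since $p=\theta\,\mathbb P(V>\tau)$, condition (2) also gives

$$|p-\tilde p|\le2\varepsilon,\qquad\int_0^\tau|p\varphi-\tilde p\tilde\varphi|\,dx\le2\varepsilon.$$

Using $\varphi(x),\tilde\varphi(x)\le e^{2x}$, we obtain

$$\int_0^\infty e^{-5x}|\varphi-\tilde\varphi|\,dx=O(\varepsilon/p+e^{-3\tau})=O(\varepsilon^{3/5}).$$

On the line $\operatorname{Re}s=5$, both $|b|$ and $|\tilde b|$ are at most $1/5$. By (5) and (7), $a-\tilde a=O(\varepsilon^{3/5})$ on every fixed bounded segment of this line. The proof of Proposition 1 uses its hypothesis only on one such segment, the right side of the rectangle. Hence the order of $B$ is at least $\kappa m^2\log(1/\varepsilon)-O(1)$. $\blacksquare$

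## Appendices

## A Construction of the Coxian approximation

We prove Theorem 1 i). Let $J(t)$ be the underlying chain on $\{0,1,\dots,m\}$, with generator $Q$, absorbing state 0 and absorption time $X$. Put $M=4(m+1)$ and $L=\log(1/\varepsilon)$, and assume $L\ge1$.

Lemma 1 provides numbers $\omega_j$, $j\in\mathbb Z$, with

$$1\le\omega_j\le M,\qquad\omega_j\ge\tfrac34\omega_{j-1},\qquad\sum_j(\omega_j-1)\le2M,\tag{8}$$

together with times $h_j=C_02^j\omega_j$ and noise sizes $\sigma_j=\kappa_02^j$. Lemma 3 provides time scales $t_1<\dots<t_r$, with $r\le m$, and a constant $C_1$.

*The stages.* Let $\Omega=C_2m^5$, where $C_2$ is so large that $\Omega\ge\max(2C_0M,\ 2C_1m^4\sqrt M)$. Define

$$\mathcal J=\{j:\ t_l/\Omega\le2^j\le\Omega t_l\text{ for some }l\},\qquad n_j=\big\lceil C_3L\sqrt{M/\omega_j}\,\big\rceil.$$

The constant $C_3\ge1$ is chosen last. We have $|\mathcal J|\le Cm\log(2m)$, so (8) gives $\sum_{j\in\mathcal J}\omega_j^{3/2}\le CM^{3/2}$. Consequently

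$$\sum_{j\in\mathcal J}n_j\omega_j^2\le CC_3m^2L.\tag{9}$$

If $\kappa C_3\ge4$, then $e^{-\kappa n_j}\le e^{4-\kappa C_3}\varepsilon\,(\omega_j/M)^{3/2}$, so that also

$$\sum_{j\in\mathcal J}e^{-\kappa n_j}\le Ce^{-\kappa C_3}\varepsilon.\tag{10}$$

Divide time into stages, one for each $j\in\mathcal J$ in increasing order. Stage $j$ consists of $n_j$ blocks whose lengths are exponential with mean $h_j$. All block lengths are independent of each other and of the chain.

Let $\Theta_j$ be the end of stage $j$. By (8), $h_j$ is increasing, and $2^j\sqrt{\omega_j}$ grows by a factor at least $\sqrt3$ at each step. Hence $\sum_{i\le j}n_ih_i\le5n_jh_j$ and $\mathbb Ee^{\Theta_j/(2h_j)}\le e^{5n_j}$. It follows that

$$\mathbb P(\Theta_j>12n_jh_j)\le e^{-n_j}.\tag{11}$$

Let $E_j$ be the event that absorption occurs in stage $j$. In the last stage $h_j\ge2mt_r$. By Lemma 3 i), the chain survives each block of that stage with probability at most $1/2$. So with probability at least $1-2^{-n_j}$, where $j=\max\mathcal J$, absorption occurs in one of the stages.

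We approximate each measure $\mathbb P(X\in\cdot\,,E_j)$ separately. By the Markov property, the blocks can be generated successively, each from its initial state, using any representation of the joint distribution of its length and final state. The event $E_j$ depends only on the final states. There are three cases.

*Case 1: $j=\min\mathcal J$.* Then $h_j\le2C_0Mt_1/\Omega\le t_1$. Apply Lemma 3 ii) to each block of the stage, with $G=0$ for blocks which begin after absorption. On $E_j$, the time $X$ is conditionally Erlang with rate $2/h_j$ and $\sum G$ phases, and

$$\mathbb P\Big(\sum G>6n_j\Big)\le2^{n_j}(3/4)^{6n_j}\le e^{-n_j}.\tag{12}$$

So $6n_j$ phases suffice, with error at most $e^{-n_j}$.

*Case 2: $i=j-1\in\mathcal J$.* Apply Lemma 1 to each block of stage $i$. The indicators $I$ are independent with mean $p_0$. Outside an event of probability at most $e^{-p_0n_i/8}$, at least $n=\lceil p_0n_i/2\rceil$ of them equal 1. When this happens and $E_j$ occurs, we separate the first $n$ noise terms and write

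$$X=R+\sigma_i(U_1+\dots+U_n).$$

The variables $U_1,\dots,U_n$ are independent of each other, of $R\ge0$ and of the events just mentioned.

Since $R\le\Theta_j$, (11) allows us to discard the event $R>H$, where $H=12n_jh_j\ge n\sigma_i$. Apply Lemma 2 conditionally on $R$. It gives a mixture of Erlang distributions with a common rate and at most

$$CH^2/(n\sigma_i^2)\le Cn_j^2\omega_j^2/n_i\le Cn_j\omega_j^2$$

phases. The last inequality holds because $n_i\ge n_j/3$ by (8). The total error in this case is at most $C(e^{-\kappa n_i}+e^{-n_j})$.

*Case 3: the preceding element $i$ of $\mathcal J$ is less than $j-1$.* Then there is an $l$ with

$$\Omega t_l/2<2^i\le\Omega t_l<2^{j-1}<t_{l+1}/\Omega.$$

Hence $C_1m^4t_l\le h_j\le t_{l+1}$. Apply Lemma 3 ii) to the blocks of stage $j$, with $F=G=0$ after absorption. On $E_j$ we get

$$X=\Theta_i+\sum F+\Gamma,$$

where, given all the other variables, $\Gamma$ is Erlang with rate $2/h_j$ and $\sum G$ phases. The bound (12) still holds, and

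$$\mathbb P\Big(\sum F>3n_jC_1m^4t_l\Big)\le(4e^{-3})^{n_j}\le e^{-n_j}.$$

Since $n_j\le2\sqrt M\,n_i$, the choice of $\Omega$ gives $3n_jC_1m^4t_l\le6n_ih_i$.

Separate $n$ noise terms from stage $i$ as in Case 2, and use (11) for $\Theta_i$. Outside the discarded events,

$$X=R+\sigma_i(U_1+\dots+U_n)+\Gamma,\qquad0\le R\le18n_ih_i.$$

Lemma 2, applied conditionally on $R$ and $\sum G$, gives a mixture of sums of two independent Erlang variables. The first has a fixed rate and at most $Cn_i\omega_i^2$ phases. The second has rate $2/h_j$ and at most $6n_j$ phases.

Such a mixture has an acyclic representation of order $Cn_i\omega_i^2+6n_j$, with one line of phases for each rate. After each phase of the first line, the chain continues, is absorbed, or enters the second line at a suitable place. The error is again at most $C(e^{-\kappa n_i}+e^{-n_j})$.

Finally, add the approximations and normalize. The constants in the error bounds do not depend on $C_3$. By (10), the total error is therefore at most $\varepsilon$ when $C_3$ is large enough. By (9), the result has an acyclic representation of order at most $Cm^2L$. By the theorem of Cumani (1982) quoted in the introduction, it is Coxian of that order. $\blacksquare$

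## B Three lemmas

Let $\eta=e^{-6}$. Throughout, $U$ denotes a variable with density $e^{-t}/(2-2\eta)$ on $[0,6)$ and $e^{-(t-6)}/(2-2\eta)$ on $[6,12)$, and $U_1,U_2,\dots$ are independent copies.

The first lemma draws on three known ideas. The first is the decomposition of a path into its loop erasure and loops, see Chapter 9 in Lawler and Limic (2010). The second is the function $\chi$ below, which is the mean number of roots in the random forests of Avena and Gaudillière (2018). The third is the use of truncated second moments of a Lévy measure to obtain a smooth density, as in Kallenberg (1981).

**Lemma 1.** *There are absolute constants $C_0\ge1$ and $p_0,\kappa_0\in(0,1)$, and numbers $\omega_j$ depending on $Q$ and satisfying (8), with the following property. Put $h_j=C_02^j\omega_j$ and $\sigma_j=\kappa_02^j$. If $Y$ is exponential with mean $h_j$ and independent of the chain, then for every initial state*

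$$(Y,J(Y))\overset d=(R+I\sigma_jU,\ J').$$

*Here $R\ge0$, $I$ is an indicator with mean $p_0$, and $U$ is independent of $(R,I,J')$.*

*Proof.* For a set $W$ of states let $Q_W$ be the corresponding principal submatrix, and put $\chi_W(s)=s\operatorname{tr}(sI-Q_W)^{-1}$ for $s>0$. Write $\chi$ when $W$ contains all states. Then $0\le\chi\le m+1$. Each $\chi_W$ is nondecreasing: an eigenvalue $-z$ has $\operatorname{Re}z\ge0$, and it contributes to $\chi_W'(s)$ a term with real part

$$\operatorname{Re}\frac z{(s+z)^2}=\frac{(s^2+|z|^2)\operatorname{Re}z+2s|z|^2}{|s+z|^4}\ge0.$$

*The numbers $\omega_j$.* Let $w_j$ be the smallest $w\in\{1,2,4,\dots\}$ such that

$$\chi(2w2^{-j})-\chi(w2^{-j})\le w/2.\tag{13}$$

If $w_j>1$ and $s=w_j2^{-j}$, minimality gives $w_j<4(\chi(s)-\chi(s/2))$. In particular $w_j\le M$. Different indices $j$ with the same $s$ have different values $w_j$, so these values sum to at most $8(\chi(s)-\chi(s/2))$. Summing over the powers of two $s$ gives $\sum_j(w_j-1)\le2M$. Hence (8) holds for

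$$\omega_j=\tfrac14\sum_{i\le j}(3/4)^{j-i}w_i.$$

*One short block.* Let $q=2^{-i}$, and run the chain for an independent exponential time $Y_0$ with rate $q$. Let $\pi=(x_0,\dots,x_k)$ be the chronological loop erasure of its path. Let $W_l$ be the complement of $\{x_0,\dots,x_{l-1}\}$, and put $W=W_{k+1}$. Splitting the path at the successive last exits from $x_0,x_1,\dots$ gives

$$\mathbb E[e^{-sY_0};\pi]=q\prod_{l=1}^kQ(x_{l-1},x_l)\prod_{l=0}^k\big((q+s)I-Q_{W_l}\big)^{-1}(x_l,x_l).$$

By Cramer's rule the last product equals $\det((q+s)I-Q_W)/\det((q+s)I-Q)$. Taking the logarithmic derivative in $s$ shows that, given $\pi$, the variable $Y_0$ is infinitely divisible, with no drift and with Lévy measure

$$\nu_\pi(du)=\big(\operatorname{tr}e^{uQ}-\operatorname{tr}e^{uQ_W}\big)e^{-qu}\,\frac{du}u\ \ge0.$$

For $s\ge q$ put

$$\Phi(s)=q\,\mathbb E\int e^{-(s-q)u}u\,\nu_\pi(du)=\frac qs\,\mathbb E[\chi(s)-\chi_W(s)].$$

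Then $\Phi(s)\le\Phi(q)=q\,\mathbb EY_0=1$. Take $s=w_iq$. The monotonicity of $\chi_W$ and (13) give

$$2\Phi(2s)-\Phi(s)\le\frac qs\big(\chi(2s)-\chi(s)\big)\le\frac12,$$

so that $\Phi(2s)\le3/4$. Consider

$$\Xi=q\int_0^{4/q}\min(1,2su)\,u\,\nu_\pi(du).$$

Without the truncation at $4/q$, its mean would be at least $1-\Phi(2s)\ge1/4$. The jumps larger than $4/q$ sum to at most $Y_01\{Y_0>4/q\}$, so the truncation removes at most $q\,\mathbb E[Y_0;Y_0>4/q]=5e^{-4}<1/8$. Thus $\mathbb E\Xi\ge1/8$.

Also $\Xi\le q\,\mathbb E[Y_0\mid\pi]$, so $\mathbb E\Xi^2\le2$. The Paley–Zygmund inequality gives $\mathbb P(\Xi\ge1/16)\ge2^{-9}$. Therefore, from every initial state,

$$\mathbb P\Big(\int_0^{4\cdot2^i}u^2\,\nu_\pi(du)\ge\frac{4^i}{32w_i}\Big)\ge2^{-9}.\tag{14}$$

*Blocks on all shorter scales.* Let $K$ be a large absolute integer. For $i=j,j-1,\dots$ run the chain through $K(j-i+1)w_i$ independent exponential blocks with mean $2^i$. Their total length $S$ satisfies $\mathbb ES\le8K2^j\omega_j$.

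Condition on the loop erasures of all these blocks. They determine $J(S)$, since almost surely $S$ is not a jump time. Under this conditioning the block lengths are independent and infinitely divisible.

Apply (14) successively to the blocks, and use the Chernoff bound for binomial variables. If $K$ is large enough, the following event has probability at least $1/2$: for every $i\le j$, the integrals in (14) over the blocks with mean $2^i$ sum to at least $600(j-i+1)4^i$.

On this event, restrict the Lévy measure of scale $i$ to $(0,4\cdot2^i]$. Multiply it by a factor at most 1 so that its second moment is exactly $600(j-i+1)4^i$. The sum of these measures defines a conditionally independent summand $S_0$ of $S$, with nonnegative remainder and with variance at most $C4^j$.

For $|\xi|\ge2^{-j}$ choose $i\le j$ with $1/8<|\xi|2^i\le1/4$. Since $1-\cos x\ge x^2/3$ for $|x|\le1$, the conditional characteristic function of $S_0$ at $\xi$ has modulus at most

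$$e^{-3(j-i+1)}\le(2^j|\xi|)^{-3}.$$

By Fourier inversion, $2^{-j}S_0$ has a conditional density with Lipschitz constant at most $C$. By Chebyshev's inequality this density exceeds an absolute constant somewhere. It therefore exceeds half that constant on an interval of length $12\kappa_0$, for some absolute $\kappa_0$.

The density of $U$ is bounded and supported on $[0,12]$. So the conditional distribution of $S_0$ dominates $4p_0$ times the distribution of $x+\sigma_jU$, for some $x\ge0$ and an absolute $p_0>0$. Thus $(S,J(S))$ has the asserted representation, with $2p_0$ in place of $p_0$.

*An exponential time.* Put $C_0=16K$, so that $\mathbb ES\le h_j/2$. As $S$ is a sum of independent exponential variables,

$$\mathbb Ee^{S/h_j}\le(1-\mathbb ES/h_j)^{-1}\le2.$$

If $Y'$ is an independent copy of $Y$, the density of $S+Y'$ is therefore at most twice that of $Y$. Both times are independent of the chain. Hence the distribution of $(Y,J(Y))$ dominates half that of $(S+Y',J(S+Y'))$. The Markov property at $S$ completes the proof. $\blacksquare$

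**Lemma 2.** *Let $n\ge1$, $\sigma>0$ and $H\ge n\sigma$. There is a rate $\lambda$ with the following property. For every $x\in[0,H]$, the distribution of $x+\sigma(U_1+\dots+U_n)$ is within total variation distance $Ce^{-n/10}$ of a mixture of Erlang distributions with rate $\lambda$ and at most $CH^2/(n\sigma^2)$ phases.*

*Proof.* We may take $\sigma=1$. With $z=e^{-6s}$, the transform of $U_1+\dots+U_n$ is

$$(1+s)^{-n}\sum_k\alpha_kz^k,\qquad\sum_k\alpha_kz^k=\Big[\frac{(1-\eta z)(1+z)}{2-2\eta}\Big]^n.$$

Differentiating the polynomial gives, with $\alpha_{-1}=0$,

$$(k+1)\alpha_{k+1}=(1-\eta)(n-k)\alpha_k-\eta(2n-k+1)\alpha_{k-1}.$$

Since $(1-\eta)/4-16\eta>1/8$, induction shows that $\alpha_{k+1}\ge\alpha_k/8>0$ for $k+1\le3n/4$. Moreover,

$$\sum_{k>3n/4}|\alpha_k|\le2^{-3n/4}\sum_k|\alpha_k|2^k\le2^{-3n/4}\Big[\frac{3(1+2\eta)}{2-2\eta}\Big]^n\le0.9^n.$$

It therefore suffices to approximate the shifted gamma densities

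$$g(t)=\frac{(t-y)^{n-1}}{(n-1)!}e^{y-t}\,1\{t\ge y\},\qquad0\le y\le7H.$$

Put $b=7\cdot10^4H/n$, $\lambda=1+b$, $\zeta=by$ and $\Delta=n+2\sqrt{\zeta n}$. Then $\Delta\le bn/40$ and $4y/b\le n/20$. Define the Charlier polynomials $P_r$ by $(t-\zeta)^re^t=\sum_kP_r(k)t^k/k!$. Applying $t\,d/dt$ gives

$$P_{r+1}(k)=(k-\zeta-r)P_r(k)-r\zeta P_{r-1}(k).$$

Induction on $r<n$ yields two facts. For all $k$ we have $|P_r(k)|\le(|k-\zeta|+\Delta)^r$. For $k\ge\zeta+\Delta$ we have $P_{r+1}(k)\ge\sqrt{\zeta n}\,P_r(k)\ge0$.

Let $\phi(k)=P_{n-1}(k)/((n-1)!\,b^{n-1})$, and let $\mathcal N$ be Poisson with mean $bt$. Then

$$\frac{(t-y)^{n-1}}{(n-1)!}e^{y-t}=e^{y-t}\,\mathbb E\phi(\mathcal N)=e^y\sum_k\phi(k)\frac{(bt)^k}{k!}e^{-\lambda t}.$$

Let $g_+$ consist of the terms with $k\ge\zeta+\Delta$. It is a nonnegative combination of Erlang densities with rate $\lambda$. The inequality $u^r/r!\le2^{-r}e^{2u}$ gives

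$$|\phi(k)|\le2^{1-n}e^{n/20}e^{2|k-\zeta|/b}.$$

For $t\ge y$ the error $|g-g_+|$ comes from the omitted terms. For these,

$$e^{2|k-\zeta|/b}\le e^{n/20}+e^{2(\zeta-k)/b},\qquad\mathbb Ee^{2(\zeta-\mathcal N)/b}\le e^{2y/b}\le e^{n/20}.$$

For $t<y$ the error comes from the retained terms, and

$$\mathbb Ee^{2(\mathcal N-\zeta)/b}\le e^{2(t-y)+4t/b}\le e^{2(t-y)+n/20}.$$

In both cases $|g(t)-g_+(t)|\le2^{2-n}e^{n/10}e^{-|t-y|}$.

Together the two steps give a nonnegative combination of Erlang densities with rate $\lambda$ and $L^1$ error at most $Ce^{-n/10}$. The original distribution is supported on $[0,13H]$. An Erlang variable with rate $\lambda$ and more than $26\lambda H$ phases exceeds $13H$ with probability at least $1/2$. Such terms therefore have total weight at most $Ce^{-n/10}$. Delete them and normalize. Since $26\lambda H\le CH^2/n$, the lemma follows. $\blacksquare$

The last lemma uses the steepest increase property, conjectured by O'Cinneide (1999) and proved by Yao (2002): if $f$ is a phase type density of order $m$, then $f(t)/t^{m-1}$ is nonincreasing. It implies that every irreducible generator $Q'$ on at most $m$ states satisfies, entry by entry,

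$$e^{sQ'}\ge(s/t)^me^{tQ'},\qquad0\le s\le t.\tag{15}$$

To see this, add absorption at a small rate in one state, divide the absorption density by that rate, and let the rate tend to zero.

**Lemma 3.** *There are an absolute constant $C_1$ and numbers $0<t_1<\dots<t_r$ depending on $T$, with $1\le r\le m$, such that the following holds for every transient initial state.*

*i) $\mathbb EX\le mt_r$.*

*ii) Let $Y$ be exponential with mean $h$ and independent of the chain. Suppose that either $h\le t_1$, or $C_1m^4t_l\le h\le t_{l+1}$ for some $l$. Then*

$$(Y\wedge X,\ J(Y))\overset d=(F+\Gamma,\ J'),$$

*where $F\ge0$ and, given $(F,G,J')$, the variable $\Gamma$ is Erlang with rate $2/h$ and $G\ge0$ phases. Moreover $\mathbb E(4/3)^G\le2$. In the first case $F=0$, and in the second $\mathbb Ee^{F/(C_1m^4t_l)}\le4$.*

*Proof.* For a set $W$ of transient states let $g_W=(-T_W)^{-1}$ be the matrix of mean occupation times. By the strong Markov property, $g_W(x,y)\le g_W(y,y)$.

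For $S\subseteq\{1,\dots,m\}$ put $D(S)=\det(-T_{S^c})>0$, the empty determinant being 1. As $t$ increases, the size of a set maximizing $D(S)t^{-|S|}$ decreases from $m$ to 0. Let $t_1<\dots<t_r$ be the points where the size changes.

One set $S$ is maximal on the whole of $[t_l,t_{l+1}]$. Put $W=S^c$, and $W_x=W\cup\{x\}$ for $x\in S$. Compare $S$ with the sets obtained by adding $y\in W$, by removing $x$, and by exchanging $x$ for $y$. Cramer's rule gives

$$g_W(y,y)\le t_l,\qquad g_{W_x}(x,x)\ge t_{l+1},\qquad g_{W_x}(y,y)\le g_{W_x}(x,x).\tag{16}$$

The empty set is maximal at $t_r$, so in the same way $(-T)^{-1}(y,y)\le t_r$ for all $y$. This proves i).

The full set is maximal at $t_1$, so $|T(x,x)|\le1/t_1$ for all $x$. If $h\le t_1$, the chain killed at $Y$ has all its rates at most $2/h$, and uniformization gives the representation with $F=0$.

In both cases of ii) the bound on $G$ follows from the representation, because

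$$\mathbb E(4/3)^G=\mathbb Ee^{\Gamma/(2h)}\le\mathbb Ee^{Y/(2h)}=2.$$

It remains to construct the representation in the second case.

*Rounds.* Put $q=1/h$ and stop the chain at $Y\wedge X$. After an initial passage through $W$, the path consists of rounds. A round begins at some $x\in S$ and ends when the chain leaves $W_x$ or is stopped.

Without killing at $Y$, the time spent at $x$ during a round is exponential with mean at least $t_{l+1}\ge h$. So a round is followed by another with probability at most $1/2$.

Split a round at its last time $\Lambda$ in $x$. By the last exit decomposition, $\Lambda$ is independent of the rest of the path, including its final state, and has density

$$e^{-qt}e^{tT_{W_x}}(x,x)/g,\qquad g=(qI-T_{W_x})^{-1}(x,x).\tag{17}$$

The rest of the round is a possibly empty passage through $W$, conditioned not to end at $x$. This conditioning is a Doob transform, which does not change the diagonal of the matrix of mean occupation times. By (16) the passage has mean at most $mt_l$ from every state. By the Markov property its $k$th moment is then at most $k!\,(mt_l)^k$. The same bounds hold for the initial passage.

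*The normalizing constant.* As a function of $q$, the quantity $1/g$ equals $q+|T(x,x)|$ minus the Laplace transform of the measure of excursions from $x$ which return to $x$. It is therefore concave. By (16), its value at 0 is at most $1/h$, and its derivative at 0 is

$$\sum_yg_{W_x}(x,y)\,g_{W_x}(y,x)\big/g_{W_x}(x,x)^2\le m.$$

Hence $1/g\le2mq$.

*The density of $\Lambda$.* Let $W'$ be the communicating class of $x$ within $W_x$, and let $-z$ be the Perron eigenvalue of $T_{W'}$. Then $1/z\ge g_{W'}(x,x)\ge h$. Conjugating $T_{W'}+zI$ by the diagonal matrix of its positive right eigenvector gives an irreducible generator $Q'$, and

$$u(t):=e^{tQ'}(x,x)=e^{zt}e^{tT_{W_x}}(x,x).$$

The row sums of $g_{W'\setminus\{x\}}$ are at most $mt_l\le1/(2z)$. Under $Q'$, the mean time to hit $x$ from any state is therefore at most

$$\operatorname{tr}(-T_{W'\setminus\{x\}}-zI)^{-1}\le2m^2t_l.$$

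Apply the strong Markov property at this hitting time, and then (15). For every $y\in W'$,

$$e^{tQ'}(y,\cdot)\ge(1-2m^3t_l/t)\,e^{tQ'}(x,\cdot).$$

At $t=4m^3t_l$ this is Doeblin's condition with constant $1/2$. Hence, with $\beta=6m^3t_l$,

$$|u(t)-u(\infty)|\le2e^{-t/\beta}.$$

Put $u_*(t)=(u(\infty)-2e^{-t/\beta})^+$ and $\alpha=q+z\in[q,2q]$. Since $u_*(0)=0$, the density (17) equals $f_0+f_1*(\alpha e^{-\alpha\,\cdot})$, where

$$f_0(t)=\frac{e^{-\alpha t}(u(t)-u_*(t))}g\ge0,\qquad f_1(t)=\frac{e^{-\alpha t}u_*'(t)}{\alpha g}\ge0.$$

Thus $\Lambda$ consists of a short time with density $f_0+f_1$, possibly followed by an independent exponential time with rate $\alpha$. Since $1/g\le2mq$ and $h\ge\beta$,

$$f_0(t)+f_1(t)\le12m\,e^{-t/\beta}/\beta.$$

*Conclusion.* Each of these exponential times is a geometric sum of exponential variables with rate $2q$. Let $\Gamma$ be their total over all rounds, and let $G$ be the total number of summands. Let $F$ be the sum of the short times and the passages through $W$.

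Put $b=C_1m^4t_l$. If $C_1$ is large enough, the bounds above show that the contribution $F'$ of one round satisfies $\mathbb Ee^{F'/b}\le9/8$, and so does that of the initial passage. Hence

$$\mathbb E[e^{F'/b};\text{ another round follows}]\le\tfrac12+\tfrac18.$$

Summing over the number of rounds gives $\mathbb Ee^{F/b}\le(9/8)^2\sum_{k\ge0}(5/8)^k<4$. $\blacksquare$
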